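# Law-Invariant Coherent Risk Measures Tractable on Mixtures of Independent Sums: A Characterization under Nonuniform ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** The *entropic value-at-risk* (EVaR) is easy to compute because its worst-case probability is an exponential tilt, or Esscher transform, of the reference probability. We show that a version of this mechanism lies behind every tractable law-invariant coherent risk measure. Here *tractable* means computable on finite mixtures of sums of independent discrete variables, in randomized time polynomial in the input length and the number of digits requested. Assuming the nonuniform exponential time hypothesis (ETH), we prove that such a measure is tractable if and only if a nearly worst-case density can be efficiently approximated by a linear combination of polynomially many complex Esscher densities. Under the same hypothesis, we classify the law-invariant coherent measures that admit tractable coherent approximations within every factor $1+\epsilon$ on nonnegative losses. A measure other than the mean that is efficiently computable on explicit distributions admits them exactly when estimating it from samples is exponentially expensive.

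**Keywords** Coherent risk measure · Computational complexity · Entropic value-at-risk · Esscher transform · Exponential time hypothesis · Moment-generating function

## 1 Introduction

A risk measure used in optimization has to be economically sound and computable. Coherence [2] is the usual standard for the first requirement, and the law-invariant coherent measures are completely described by Kusuoka's theorem [21]. Much less is known about the second requirement. The difficulty already arises for a sum of independent discrete losses, which has a short description but exponentially many outcomes.

Ahmadi-Javid [1] took this difficulty as the reason to look beyond the *conditional value-at-risk* (CVaR) [3]. His EVaR, which is closely related to the Bernstein approximation of chance constraints [4], depends only on the moment-generating function, and that function factorizes over independent summands. He ended by calling for further risk measures with computational advantages. It is natural to ask what all such measures look like, and whether any of them works for a different reason.

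The literature gives results for particular functionals. Tail probabilities of independent sums are #P-hard to compute [5]. So are a transport problem closely tied to the CVaR [6] and the evaluation problem for distortion risk measures [7]. Approximation schemes exist when the running time may be polynomial in the reciprocal of the error [8]. On the constructive side, Li and Deshpande [9] replace utility functions by short exponential sums, and Drapeau et al. [10] evaluate optimized certainty equivalents by Fourier methods. None of these works gives a necessary condition for an arbitrary coherent risk measure.

This paper gives a necessary and sufficient one. Our inputs are sums whose terms are independent given a discrete regime. They include independent sums and explicit scenario lists. Accuracy is measured in digits, as is usual in convex optimization. Under the nonuniform ETH, we prove the following for law-invariant coherent measures.

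1. A measure is tractable if and only if one can efficiently compute an expression $\sum_l c_le^{\lambda_lX}$, with complex $c_l$ and $\lambda_l$, that uniformly approximates a nearly optimal density in its dual representation (Theorem 3.1). No formula for the measure is assumed. To obtain this expression for independent sums, tractability on two-regime sums suffices.
2. A tractable measure has nearly optimal densities that are almost constant on every interval that is short compared with its distance from the largest loss (Proposition 4.1).
3. Suppose that a measure differs from the mean and is efficiently computable on explicit distributions. It has arbitrarily tight tractable coherent upper bounds on nonnegative losses if and only if it charges at least an inverse power of $\ln(1/p)$ for a unit loss of small probability $p$. This is also the condition under which estimating it requires exponentially many samples (Theorem 5.1).

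The proofs borrow several ideas. We linearize the measure by a local utility function in the sense of Machina [11]. Encoding satisfiability in sparse polynomials goes back to Plaisted [12], and our hashing is in the spirit of [13]. The factorization in Lemma 3.2 adapts a device of Shpilka [14] and Kumar [15]. The principle that an algorithm for a highly sensitive property yields a satisfiability algorithm appears, for Boolean circuits, in [16]. Lemma 3.4 is a form of the Fourier search of [17, 18], and subgradients are extracted by random finite differences as in [19]. Section 5 uses the smoothing function of [20].

The paper is organized as follows. Section 2 fixes the model. Section 3 proves the characterization, and Sect. 4 derives the regularity of worst-case densities. Section 5 treats approximation, and Sect. 6 concludes.

## 2 Mathematical Preliminaries

Random variables are bounded losses on a standard atomless probability space. From now on, a *risk measure* is a functional $\rho:\mathbf L_\infty\to\mathbb R$ that is law-invariant and coherent, that is, monotone, translation invariant, subadditive and positively homogeneous. Its dual set is
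$$\Im_\rho=\{Z\ge0:\ \mathrm E(Z)=1,\ \mathrm E(ZY)\le\rho(Y)\text{ for all }Y\in\mathbf L_\infty\}.$$
For a nondecreasing concave $h$ on $[0,1]$ with $h(0)=0$ and $h(1)=1$, the associated *distortion measure* is
$$\mathrm E_h(X)=\int_0^\infty h(\Pr(X>y))\,dy+\int_{-\infty}^0\big(h(\Pr(X>y))-1\big)\,dy .$$

**Theorem 2.1** ([21, 22]) *Every risk measure has the form $\rho=\sup_{h\in\mathcal H}\mathrm E_h$ for a set $\mathcal H$ of continuous functions of this kind.*

Write $\mathrm C_\alpha=\mathrm{CVaR}_{1-\alpha}$, which corresponds to $h(s)=\min\{s/\alpha,1\}$. Each $\mathrm E_h$ in the theorem is an average of the $\mathrm C_\alpha$. Hence $\mathrm C_\alpha(X)\le \mathrm C_\alpha(Y)$ for all $\alpha$ implies $\rho(X)\le\rho(Y)$.

Let $\varphi_\rho(p)=\sup_{h\in\mathcal H}h(p)$ be the risk of a unit loss of probability $p$. By concavity, $\rho\ne\mathrm E$ if and only if $\varphi_\rho(1/2)>1/2$, and
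$$\varphi_\rho(p)\,\mathrm C_p(X)\le\rho(X)\qquad(X\ge0).\tag{1}$$

**Definition 2.1** An *$r$-regime sum* is a mixture of at most $r$ sums of independent, finitely supported variables. All weights, values and probabilities are rational and are listed in binary. An *instance* is a pair $(X,N)$, where $X$ is a regime sum with any number of regimes and the integer $N$ is at least twice its bit length. A risk measure is *tractable* if a randomized algorithm computes $\rho(X)$ within $2^{-N}$, with probability at least $2/3$, in time polynomial in $N$. Tractability on a subclass of inputs is defined in the same way.

Taking medians makes the failure probability exponentially small. In an instance, the atoms have probabilities at least $2^{-N}$, a common denominator at most $2^N$, and range at most $2^N$. The moment-generating function of $X-\max X$ and its derivative are efficiently computable on $\operatorname{Re}\lambda\ge0$.

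Our lower bounds use the following nonuniform version of the hypothesis of [23].

**(ETH)** *There is $\delta_0>0$ such that, for all sufficiently large $v$, every Boolean circuit deciding satisfiability of 3-CNF formulas in $v$ variables has at least $2^{\delta_0v}$ gates.*

We also use a standard consequence of the ellipsoid method [24, Sect. 4.3]. Suppose that a convex function on a rational polytope is efficiently computable to any number of digits and has a Lipschitz bound of polynomial bit length. Then its minimum is efficiently computable to any number of digits. In particular, a tractable measure can be minimized over a polytope of portfolios of conditionally independent discrete assets.

## 3 Characterization

When the infimum defining the EVaR is attained at $z>0$, the worst-case density is $e^{zX}/M_X(z)$. We allow linear combinations of such densities.

**Definition 3.1** An *Esscher representation* of $\rho$ at $(X,N)$ is a finite list of complex rationals $c_l,\lambda_l$, with $\operatorname{Re}\lambda_l\ge0$, such that some $Z\in\Im_\rho$ satisfies
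$$\mathrm E(ZX)\ge\rho(X)-2^{-N},\qquad \Big|Z-\sum_lc_le^{\lambda_l(X-\max X)}\Big|\le2^{-N}\quad\text{a.s.}$$

To construct a representation, we add one rare regime to $X$. Perturbing this regime probes the local utility functions of $\rho$. If one of them had many significant frequencies, the probes would solve 3-SAT too quickly. Once few frequencies are known to matter, further probes find them.

We first fix the parameters. Translate $X$ so that $\max X=0$, and take $N$ larger than a constant depending only on $\rho$. The word *poly* denotes a polynomial bound in $N$. Let $q_0\le 2^N$ be a common denominator of the atoms, and put
$$\eta=2^{-N-3}/q_0,\quad \omega=2^{-N}\eta,\quad \varepsilon=2^{-10N},\quad B=2^{N+1},\quad m=5N,$$
$$\nu=\lceil\log_2(16N^3)\rceil,\quad H=8^{\nu+1}N^3,\quad k=2HN^3,\quad K=1+m+k,\quad D=K^4.$$
We identify a polynomial $P=\sum_jP_jz^j$ with the measure having mass $P_j$ at $-j\omega$. Products are then convolutions. The total variation norm is $\|\cdot\|$, so that $\|P\|=\sum_j|P_j|$. We write $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$.

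*Windows.* Set $d_0=2^{N-1}$ and $d_{i+1}=d_i+\lfloor d_i/(16K)\rfloor$. Consecutive ratios lie between $1+1/(32K)$ and $1+1/(16K)$. Let $I$ be the first index with $d_I\ge2^{4N+5}$; it is poly. For $1\le i\le I$, let $n_i$ be the least power of two exceeding $d_{i+3}-d_{i-1}$, and let $W_i$ be the integer interval $[d_{i-1},d_{i-1}+n_i)$. Then $Kn_i\le d_{i-1}$.

Fix an integer $D_0$ within $1$ of $De^{-1-1/(64K)}$. For $j\ge0$ define
$$\kappa_i(j)=\Pr\big(\mathrm{Bin}(D,e^{-j/d_i})\ge D_0\big),\qquad \chi_i=\kappa_{i+1}-\kappa_i.$$
The function $\kappa_i$ is a polynomial of degree at most $D$ in $e^{-j/d_i}$, with coefficients bounded by $3^D$. Hoeffding's inequality gives
$$\kappa_i(j)\ge1-4^{-K}\quad(j\le d_i),\qquad \kappa_i(j)\le4^{-K}\quad(j\ge d_{i+1}).\tag{2}$$

*Hash set.* Let $\mathcal X$ be a multiset of $N^4$ integers in $[0,2^m)$ such that
$$\operatorname*{avg}_{x\in\mathcal X}\big[\tfrac18-\operatorname{dist}(\theta x,\mathbb Z)\big]_+\le\frac{1+1/N}{64}\qquad(\theta\in2^{-m}\mathbb Z,\ 4\theta\notin\mathbb Z).\tag{3}$$
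For uniform $x$, the mean is exactly $1/64$, because the order of $\theta$ modulo $1$ is a multiple of $8$. By Hoeffding's inequality and a union bound, a random multiset satisfies (3) with probability tending to one.

Let $\mathcal S\subset[0,2^m]$ consist of the following poly many integers:

- $0$ and $2^l$ for $0\le l\le m$;
- $d_{i-1}-ln_i$ for $1\le i\le I$ and $0\le l<K$;
- the residues modulo each $n_i$ of $l_1x_1+l_2x_2+l_3x_3$, where $x_1,x_2,x_3\in\mathcal X$ and $|l_1|,|l_2|,|l_3|\le\nu$.

*The extra regime.* Put $J=(2D+2)(K+1)^2$ and $M=2JK$. Let $b$ be the probability polynomial with coefficient $p_*$ at each nonzero $j\in\mathcal S$ and the remaining mass at $0$. Let $w_0$ be the law of
$$-2^{m-m'}\omega\Big(U'+\sum_{l=0}^{m'-1}2^lV_l\Big),$$
where $U'$ is uniform on $[0,1]$, the $V_l$ are Bernoulli$(p_*)$, and all are independent. Set $w=b^Mw_0$. Choose $m'$ and $\log(1/p_*)$ poly and so large that $p_*|\mathcal S|\le1/2$ and
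$$\int|y|\,dw(y)\le\varepsilon/(2B).\tag{4}$$
On its support $[-R,0]$, where $R=(M+1)2^m\omega$, the law $w$ has density at least some explicit $\delta=2^{-\mathrm{poly}}$.

For a probability $w'$ on $[-R,0]$, define
$$\mu(w')=(1-\varepsilon)\,\mathrm{law}(X+\eta U)+\varepsilon w',\qquad \Delta(w')=\frac{\rho(\mu(w'))-\rho(\mu(w))}{\varepsilon},$$
where $U$ is uniform on $[0,1]$ and independent of $X$. At every $y<0$, the tail function of $\mu(w')$ is at least $1/B$. On $[1/B,1]$, the left derivative $h'$ of any $h\in\mathcal H$ lies in $[0,B]$.

Every $w'$ used below is $w_0$ times a product of poly many sparse probability polynomials. We can replace $U$ and $U'$ by finite binary expansions and round the probabilities. The resulting error in $\rho$ is at most the uniform error in the variables plus $BR$ times the total variation error. Therefore, *if $X$ has $r$ regimes, an algorithm for $\rho$ on $(r+1)$-regime sums evaluates $\Delta(w')$ to poly digits in poly time.*

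Finally, let $S$ be the tail function of $\mu(w)$, and define
$$u_h(y)=-\int_y^0h'(S(t))\,dt\quad(y\le0),\qquad \alpha_h=\frac{\mathrm E_h(\mu(w))-\rho(\mu(w))}{\varepsilon}.$$
The local utility $u_h$ is convex, nondecreasing and $B$-Lipschitz, and $\sup_{h\in\mathcal H}\alpha_h=0$.

**Lemma 3.1** *For every probability $w'$ on $[-R,0]$,*
$$\Big|\Delta(w')-\sup_{h\in\mathcal H}\Big\{\alpha_h+\int u_h\,d(w'-w)\Big\}\Big|\le\frac{2B}{\delta}\|w'-w\|^2 .$$

*Proof* Let $g$ equal $h'$ on $[1/B,1]$, extended by its endpoint values. Since $g$ is nonincreasing with values in $[0,B]$,
$$\int_{\mathbb R}\big(g(s-t)-g(s+t)\big)\,ds\le2Bt\qquad(t\ge0).\tag{5}$$
Write the tail of $\mu(w')$ as $S+T$. Then $T$ vanishes outside $[-R,0)$, and $|T|\le t:=\varepsilon\|w'-w\|$. Pointwise on this interval,
$$|h(S+T)-h(S)-h'(S)T|\le t\big(g(S-t)-g(S+t)\big).$$
There $S$ decreases at rate at least $\varepsilon\delta$. By (5), the right side has integral at most $2Bt^2/(\varepsilon\delta)$. Moreover, $\int h'(S)T\,dy=\varepsilon\int u_h\,d(w'-w)$. Divide by $\varepsilon$ and take the supremum over $h$. □

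Define a slightly smoothed version of $u_h$ by
$$G_h(j)=\int u_h(y-j\omega)\,d(b^{M-K}w_0)(y)-\int u_h\,dw .$$
By (4),
$$|G_h(j)-u_h(-j\omega)|\le\varepsilon,\qquad |G_h(j)|\le2^{4N}\qquad(0\le j\le2^m).\tag{6}$$
The next lemma moves the extra regime in a signed direction while keeping it an independent sum.

**Lemma 3.2** *There is an explicit $c=2^{-\mathrm{poly}}$ with the following property. Let $\tau=\sum_{l=1}^J\gamma_lP_l^K$, where $|\gamma_l|\le3^D$ and the complex polynomials $P_l$ have exponents in $\mathcal S$ and norms at most $3K$. Then one can construct $w'$, equal to $w_0$ times $JK$ probability polynomials with exponents in $\mathcal S+\mathcal S$, such that*
$$\Big|\Delta(w')-\sup_{h\in\mathcal H}\Big\{\alpha_h+2c\operatorname{Re}\sum_j\tau_jG_h(j)\Big\}\Big|\le c .$$

*Proof* Conjugates and real parts are taken coefficientwise. Counting roots with multiplicity, we have
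$$\prod_{l=1}^J\ \prod_{\zeta^K=-c\gamma_l}(b-\zeta P_l)(b-\bar\zeta\bar P_l)=\prod_{l=1}^J(b^K+c\gamma_lP_l^K)(b^K+c\bar\gamma_l\bar P_l^K).$$
If $c\le3^{-D}(p_*/9K)^K$, each coefficient of $\zeta P_l$ has modulus at most one third of the corresponding coefficient of $b$. Since $2/3+1/9<1$, each factor $(b-\zeta P_l)(b-\bar\zeta\bar P_l)$ has positive real coefficients on $\mathcal S+\mathcal S$. Normalize these factors to mass one and multiply by $w_0$ to obtain $w'$.

Expanding the right side and its total mass gives
$$w'-w=2c\,b^{M-K}w_0\big(\operatorname{Re}\tau-\operatorname{Re}\tau(1)\,b^K\big)+\text{remainder}.$$
The remainder has norm at most $2^{\mathrm{poly}}c^2$, and $\|w'-w\|\le2^{\mathrm{poly}}c$. These polynomials do not depend on $c$ or $\tau$. The integral of $u_h$ against the main term is $2c\operatorname{Re}\sum_j\tau_jG_h(j)$. Since $|u_h|\le BR$ on $[-R,0]$, Lemma 3.1 bounds the total error by $2^{\mathrm{poly}}c^2$. This is at most $c$ for a suitable $c$. □

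Call $h\in\mathcal H$ *active* if $\alpha_h\ge-c$. The following lemma is the central step.

**Lemma 3.3** *Assume (ETH), and let $\rho$ be tractable. There is a constant $C_1$, independent of the instance and of the choice of $\mathcal X$ satisfying (3), with the following property. For every active $h$ and every $1\le i\le I$, the function $\chi_iG_h$ is within $\varepsilon$ on $W_i$ of a linear combination of at most $s=N^{C_1}$ characters $j\mapsto\mathbf e(\xi j/n_i)$. For $r$-regime instances, tractability on $(r+1)$-regime sums suffices.*

*Proof* Fix $i$, and write $n=n_i$ and $j_0=d_{i-1}$. For $0\le j<n$, expand
$$F_h(j):=(\chi_iG_h)(j_0+j)=\sum_{\xi\in\mathbb Z_n}\hat F_h(\xi)\,\mathbf e(\xi j/n).$$
If the conclusion fails for an active $h_0$, then $\Xi=\{\xi:|\hat F_{h_0}(\xi)|>\varepsilon/n\}$ has more than $s$ elements. Put $v=\lfloor\log_8s\rfloor$, so that $v\le N$ for large $N$. We give a satisfiability test for 3-CNF formulas in $v$ variables, with $X,N,\mathcal X,i$ as advice. The test need not know $h_0$ or $\Xi$. Neither depends on the formula or on the random choices below.

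*Step 1: encoding the formula.* After removing repetitions and tautologies, there are at most $8N^3$ clauses. For $y\in[-1,1]^v$, let
$$V(y)=\sum_{\text{clauses}}\ \prod_{\text{literals}}(1\mp y_a)^\nu ,$$
where $a$ is the variable of the literal, and the sign is minus for a positive literal. Then $0\le V\le H$. If the formula is unsatisfiable, the signs of $y$ violate some clause, so $V\ge1$. If the signs of $y$ satisfy the formula and all $|y_a|\ge7/8$, each clause contributes at most $2^{-\nu}$, so $V\le1/2$.

Choose $x_1,\dots,x_v\in\mathcal X$ and $\theta_1,\dots,\theta_v\in[0,1)$ uniformly and independently. In $1+(1-V)/H$, substitute
$$y_a=\tfrac12\big(\mathbf e(\theta_a)z^{x_a}+\mathbf e(-\theta_a)z^{-x_a}\big)$$
and reduce exponents modulo $n$. The resulting polynomial $A$ has exponents in $\mathcal S$ and satisfies $\|A\|\le3$. For an unsatisfiable formula, $0\le A\le1$ at every $n$th root of unity.

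For a satisfiable formula, fix a satisfying assignment. Call $\xi\in\Xi$ a *hit* if, modulo $1$, the number $\xi x_a/n+\theta_a$ is within $1/16$ of $0$ for each true variable, and within $1/16$ of $1/2$ for each false variable. At a hit,
$$A(\mathbf e(\xi/n))^k\ge(1+1/(2H))^k\ge2^{N^3}.\tag{7}$$
The expected number of hits is $\beta=|\Xi|8^{-v}\ge1$. If $4(\xi-\xi')\ne0$ in $\mathbb Z_n$, then (3) bounds the probability that both are hits by $e\cdot64^{-v}$. Each $\xi$ has at most four remaining partners, including itself. The second moment is thus at most $4\beta+e\beta^2$. By the Cauchy–Schwarz inequality, a hit exists with probability at least $1/7$.

*Step 2: the probe.* Choose $t_0,\dots,t_m$ independently and uniformly on the unit circle, and put
$$Y=t_0+\sum_{l=1}^mt_lz^{2^{l-1}\bmod n},\qquad P=Y^mA^k,\qquad L=\sum_{l=0}^{K-1}z^{j_0-ln}.$$
Define $\tau$ by $\tau_j=\chi_i(j)(LP)_j$. Averaging over $(K+1)$th roots of unity $\zeta,\zeta'$ gives
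$$LP=\frac{m!\,k!}{K!}\operatorname*{avg}_{\zeta,\zeta'}\ \zeta^{-1}\zeta'^{-m}(\zeta L+\zeta'Y+A)^K .$$
The function $\chi_i(j)$ is a combination of $2D+2$ sequences $a^j$ with $0<a\le1$, with coefficients bounded by $3^D$. Multiplying the $j$th coefficient of a polynomial by $a^j$ amounts to replacing $z$ by $az$. Hence Lemma 3.2 applies to $\tau$. Let $w'$ be the law it produces.

We have $\deg P<Kn$ and $\deg(LP)<2^m$. On $W_i$, the coefficients of $LP$ are exactly those of $P$ reduced modulo $z^n-1$, shifted by $j_0$. Outside $W_i$, we have $|\chi_i|\le4^{-K}$, whereas $\|LP\|\le K(m+1)^m3^k$. Using (6), we obtain for every $h$
$$\Big|\sum_j\tau_jG_h(j)-\mathcal J_h(P)\Big|\le1,\qquad \mathcal J_h(P):=\sum_\xi\hat F_h(\xi)P(\mathbf e(\xi/n)).\tag{8}$$

*Step 3: the gap.* If the formula is unsatisfiable, then $|\mathcal J_h(P)|\le n2^{4N}(m+1)^m$ for all $h$. Lemma 3.2 and (8) give
$$\Delta(w')\le2^{N^2}c.\tag{9}$$

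Suppose instead that there is a hit. Fourier inversion and (7) show that
$$\max_{0\le j<n}|\mathcal J_{h_0}(z^jA^k)|\ge2^{N^3}\varepsilon/n .$$
Regard $\Pi(t)=\mathcal J_{h_0}(Y^mA^k)$ as a homogeneous polynomial of degree $m$ in $t_0,\dots,t_m$. By the binary expansion of $j$, a positive integer multiple of each $\mathcal J_{h_0}(z^jA^k)$ occurs among its coefficients. Its largest coefficient modulus $\Gamma$ is therefore at least $2^{N^3}\varepsilon/n$.

Mahler's inequality [25] states that each coefficient of a polynomial has modulus at most $2^d\exp(\mathrm E\ln|\Pi|)$. Here $d$ is the sum of the partial degrees, and the mean is over the unit torus. Also $|\Pi|\le2^{m^2}\Gamma$ on the torus. Thus $\log_2(2^{m^2}\Gamma/|\Pi|)$ is nonnegative with mean at most $3m^2$. By Markov's inequality, $|\Pi|\ge2^{-5m^2}\Gamma$ with probability at least $1/2$.

By homogeneity, the argument of $\Pi$ is uniform and independent of $|\Pi|$. Hence $\operatorname{Re}\Pi\ge|\Pi|/2$ with conditional probability $1/3$. Since $h_0$ is active, Lemma 3.2 and (8) show that a satisfiable formula gives
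$$\Delta(w')\ge2^{N^3-O(N^2)}c\tag{10}$$
with probability at least $1/42$.

*Step 4: conclusion.* Evaluating $\Delta(w')$ within $c$ distinguishes (9) from (10), and uses only poly digits of the random numbers. Repeat the test until its error is smaller than the reciprocal of the number of formulas, and fix the random bits. This gives a circuit of size $N^{C_0}$. The exponent $C_0$ does not depend on $C_1$, because all parameters were chosen for up to $N$ variables. By (ETH), $N^{C_0}\ge(s/8)^{\delta_0/3}$. This is false for large $N$ if $C_1>3C_0/\delta_0$. □

The frequencies must now be found. The local utility that we observe may depend on where we sample it. We therefore need one sample set that works for all sparse functions at once.

Let $\mathcal A$ be a multiset of $s^2N^2$ integers in $[0,2^m)$ with
$$\Big|\operatorname*{avg}_{a\in\mathcal A}\mathbf e(\theta a)\Big|\le\frac1{16s}\qquad(\theta\in2^{-m}\mathbb Z\setminus\mathbb Z).\tag{11}$$
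A random multiset again has this property with probability tending to one.

**Lemma 3.4** *Let $n\le2^m$ be a power of two, and let $T$ be a combination of at most $s$ characters of $\mathbb Z_n$ with coefficients bounded by $2^{5N}$. Suppose that $T$ is given within $\varepsilon'=2^{-\mathrm{poly}}$ at the points $a+a'n/2^l$, where $a,a'\in\mathcal A$ and $1\le2^l\le n$. Then one can compute in poly time a combination of at most $s$ characters that is uniformly within $16s\varepsilon'$ of $T$.*

*Proof* We maintain a residual $T'$ whose frequencies are among those of $T$ and whose coefficients are bounded by $\lambda$. Initially $T'=T$ and $\lambda=2^{5N}$. Suppose that $\lambda\ge16\varepsilon'$. For a residue class $\xi_0$ modulo $2^l$, compute from the data
$$\max_{a\in\mathcal A}\Big|\operatorname*{avg}_{a'\in\mathcal A}T'(a+a'n/2^l)\,\mathbf e(-\xi_0a'/2^l)\Big|.$$
The inner average preserves the coefficients in the class. By (11), it multiplies the others by at most $1/(16s)$ in modulus. If the class contains no frequency of $T$, the computed value is therefore at most $\lambda/8$. Suppose that it contains a frequency $\xi$ whose residual coefficient has modulus at least $\lambda/2$. Averaging against $\mathbf e(-\xi a/n)$ over $a\in\mathcal A$ then shows that the computed value is at least $3\lambda/8$.

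Descend the binary tree of residue classes, retaining those whose value exceeds $\lambda/4$. At most $s$ classes survive at each level. The surviving leaves are frequencies of $T$, and they include all those with residual coefficient at least $\lambda/2$ in modulus. Averaging over $\mathcal A$ estimates their coefficients within $\lambda/8$. Subtracting the estimates lets us halve $\lambda$. Stop when $\lambda<16\varepsilon'$. The margins absorb rounding errors. □

The last lemma converts local utilities into densities. For an atom $x$ of $X$, put
$$Z_h(x)=\frac{h(\Pr(X\ge x))-h(\Pr(X>x))}{\Pr(X=x)}.$$

**Lemma 3.5** *If $h$ is active, then $Z_h(X)\in\Im_\rho$ and $\mathrm E(Z_h(X)X)\ge\rho(X)-2^{-N}$. For every atom $x<0$,*
$$\Big|Z_h(x)-\frac{u_h(x+\eta)-u_h(x)}\eta\Big|\le2^{-7N}.$$

*Proof* The function $Z_h$ is nonnegative and nondecreasing, and $Z_h(X)$ has mean one. The integral of its decreasing rearrangement is a linear interpolant of $h$. Hence $\mathrm E(Z_h(X)1_A)\le h(\Pr(A))$ for every event $A$. Integrating over level sets gives $\mathrm E(Z_h(X)Y)\le\mathrm E_h(Y)\le\rho(Y)$. The first inequality is an equality for $Y=X$.

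Let $S_1$ be the tail of $X+\eta U$. On $[0,\eta]$, we have $S=(1-\varepsilon)S_1$, so $|h(S)-h(S_1)|\le\varepsilon$. On the negative half-line, $\int|S-S_1|\le\varepsilon2^{N+1}$, and $h$ is $B$-Lipschitz on the relevant range. Therefore, for all $h\in\mathcal H$,
$$|\mathrm E_h(\mu(w))-\mathrm E_h(X)|\le\eta+\varepsilon(1+B^2)\le2^{-N-2}.$$
For active $h$, this yields $\mathrm E_h(X)\ge\rho(X)-2^{-N-1}-\varepsilon c\ge\rho(X)-2^{-N}$.

On $[x,x+\eta]$, the function $S_1$ decreases linearly from $\Pr(X\ge x)$ to $\Pr(X>x)$. So $Z_h(x)$ is the average of $h'(S_1)$ there, while the difference quotient of $u_h$ is the average of $h'(S)$. Since $|S-S_1|\le\varepsilon$, inequality (5) bounds their difference by $2B\varepsilon/\Pr(X=x)\le2^{-7N}$. □

**Theorem 3.1** *Assume (ETH). A law-invariant coherent risk measure is tractable if and only if a randomized polynomial-time algorithm returns an Esscher representation at every instance with probability at least $2/3$. Moreover, tractability on $(r+1)$-regime sums yields such an algorithm for $r$-regime sums.*

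*Proof* Suppose that representations are efficiently computable. Take one at $(X,3N)$, with $\max X=0$. Then $\sum_lc_lM_X'(\lambda_l)$ is within $2^{-3N}+2^{-2N}$ of $\rho(X)$, so $\rho$ is tractable.

Conversely, let $\rho$ be tractable. Choose $\mathcal X$ and $\mathcal A$ at random, and assume (3) and (11). Let $\mathcal T$ be the set of sample points required by Lemma 3.4 in all the windows $W_i$. It has poly size.

*Sampling one active local utility.* For a small vector $t\ge0$ indexed by $\mathcal T$, set
$$w_t=\Big(b+\sum_{j\in\mathcal T}t_j(z^j-1)\Big)b^{M-1}w_0 .$$
This is a probability on $[-R,0]$. We have $\int u_h\,d(w_t-w)=\sum_jt_jg_h(j)$ for numbers $g_h(j)$ that satisfy, by (4),
$$|g_h(j)-u_h(-j\omega)|\le\varepsilon,\qquad |g_h(j)|\le2^{4N}.$$
By Lemma 3.1, $\Delta(w_t)$ is within $8B\|t\|_1^2/\delta$ of the convex function
$$\Phi(t)=\sup_{h\in\mathcal H}\Big\{\alpha_h+\sum_jt_jg_h(j)\Big\}.$$

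Put $L_0=100|\mathcal T|2^{4N}/\varepsilon$, and draw $t$ uniformly from $\{\beta,2\beta,\dots,L_0\beta\}^{\mathcal T}$. The step $\beta$ is chosen below. Along each coordinate line, the difference quotients of $\Phi$ with step $\beta$ are nondecreasing and lie in $[-2^{4N},2^{4N}]$. At most $2^{4N+1}/\varepsilon$ grid points on the line have forward and backward quotients differing by more than $\varepsilon$. Thus, with probability at least $49/50$, the two quotients at $t$ differ by at most $\varepsilon$ in every coordinate.

Let $h$ attain the supremum defining $\Phi(t)$ within $\varepsilon\beta$. Comparing with the neighboring grid points shows that every $g_h(j)$ is within $2\varepsilon$ of the corresponding forward quotient. Since $\Phi(0)=0$, we also have
$$\alpha_h\ge-\varepsilon\beta-2^{4N+1}\|t\|_1 .$$
Choose $\beta=2^{-\mathrm{poly}}$ so small that this bound is always at least $-c$, and that the quadratic error above is at most $\varepsilon\beta$ at all points used. Then $h$ is active. By (6), finite differences of $\Delta$ give $G_h(j)$ within $O(\varepsilon)$ for all $j\in\mathcal T$, for this single $h$.

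*Reconstructing it.* Lemmas 3.3 and 3.4 now provide trigonometric sums $T_i$, each with at most $s$ terms, within $O(s\varepsilon)$ of $\chi_iG_h$ on $W_i$. By periodicity, $|T_i|\le2^{4N+1}$ on all integers. Define
$$\tilde G=\sum_{i=1}^I(\kappa_{i+2}-\kappa_{i-1})T_i .$$
By (2), the factor $\kappa_{i+2}-\kappa_{i-1}$ is $1+O(4^{-K})$ on $[d_i,d_{i+2}]$ and is $O(4^{-K})$ outside $W_i$. The function $\chi_i$ is $O(4^{-K})$ outside $[d_i,d_{i+2}]$. So the $i$th summand is within $O(s\varepsilon)$ of $\chi_iG_h$ at all integers in $[0,2^m]$. The $\chi_i$ telescope, and (6) gives
$$|\tilde G(j)-u_h(-j\omega)|\le2^{-9N}\qquad(d_2\le j\le d_I).$$

*Passing to the density.* For each atom $x<0$, both $-x/\omega$ and $-(x+\eta)/\omega$ are integers in this range. By Lemma 3.5,
$$\psi_0(x)=\eta^{-1}\big(\tilde G(-(x+\eta)/\omega)-\tilde G(-x/\omega)\big)$$
is within $2^{-6N}$ of $Z_h(x)$. It is an exponential sum in $x$ with poly many terms. Its exponents have nonnegative real parts, and its exponents and coefficients are bounded by $2^{\mathrm{poly}}$.

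It remains to correct the value at $0$. Put $c_0=(1-\mathrm E\psi_0(X))/\Pr(X=0)$. Since $\mathrm EZ_h(X)=1$, the number $\psi_0(0)+c_0$ is within $2^{-5N}$ of $Z_h(0)$. Choose $\lambda_0=2^{\mathrm{poly}}$ with $|c_0|e^{-\lambda_0\eta}\le2^{-5N}$. After rounding, $\psi_0(x)+c_0e^{\lambda_0x}$ is an Esscher representation.

All evaluations of $\rho$ used only one regime in addition to those of $X$, which proves the last assertion. □

Within each regime, an Esscher transform is a complex product measure. Thus the worst-case model of any tractable measure is, to high precision, a short linear combination of product measures.

## 4 Regularity

Sparsity prevents a worst-case density from changing abruptly, except near the largest loss.

**Proposition 4.1** *Assume (ETH), and let $\rho$ be tractable on $(r+1)$-regime sums. There is an integer $C$ such that every $r$-regime instance with $N$ sufficiently large has a density $Z(X)\in\Im_\rho$ with $\mathrm E(Z(X)X)\ge\rho(X)-2^{-N}$ and*
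$$Z(x')\le(1+1/N)Z(x)+2^{-N}$$
*for all atoms satisfying $0<x'-x\le N^{-C}(\max X-x')$.*

*Proof* Use the notation of Sect. 3, and take $Z=Z_h$ for an active $h$. Put $t=x'+\eta-x\le2(x'-x)$, $L=sN^4$ and $y_j=x+(2-j)t$ for $0\le j\le L+3$. If $C$ is large, the integers $-y_j/\omega$ all lie in one interval $[d_i,d_{i+2}]$ with $2\le i<I$. On this interval, $\chi_{i-1}+\chi_i+\chi_{i+1}=1+O(4^{-K})$. By Lemma 3.3 and (6), $u_h(y_j)$ is therefore within $O(\varepsilon)$ of a trigonometric sum in $j$ with at most $3s$ terms. This sum is bounded by $2^{O(N)}$ on all integers.

The slopes $a_j=(u_h(y_j)-u_h(y_{j+1}))/t$ are nonnegative and nonincreasing. For $j\le L+1$, the differences $a_j-a_{j+1}$ are within $2^{-7N}$ of a sum $T(j)=\sum_{l=1}^{3s}c_l\zeta_l^j$, where $|\zeta_l|=1$ and $\sup_j|T(j)|\le2^{O(N)}$.

We need an endpoint estimate for $T$, of the kind studied in [26]. Put $\vartheta=1-1/(300sN^2)$ and
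$$q(z)=\prod_{l=1}^{3s}\frac{1-z/\zeta_l}{1-\vartheta z/\zeta_l}=1+\sum_{j\ge1}q_jz^j .$$
Each factor has modulus $\vartheta^{-1/2}$ on the circle $|z|=\vartheta^{-1/2}$. Hence $|q|^2\le\vartheta^{-3s}\le1+1/(25N^2)$ inside that circle. Parseval's identity gives $|q_j|\le1/(5N)$ for $j\ge1$, and Cauchy's estimate gives $|q_j|\le2\vartheta^{j/2}$.

Since $q(\zeta_l)=0$, we have $T(n)=-\sum_{j\ge1}q_jT(n+j)$. The terms with $j>L$ contribute $e^{-\Omega(N^2)}$. For $n=0,1$, it follows that
$$a_n-a_{n+1}\le\frac1{5N}\sum_{j=1}^L(a_{n+j}-a_{n+j+1})+2^{-4N}\le\frac{a_{n+1}}{5N}+2^{-4N}.$$
Thus $a_0\le(1+1/N)a_2+2^{-3N}$. Convexity and Lemma 3.5 give $Z(x')\le a_0+2^{-7N}$ and $a_2\le Z(x)+2^{-7N}$, which completes the proof. □

**Corollary 4.1** *Assume (ETH), and let $\rho$ be tractable on two-regime sums.*

(i) *If $\rho\ne\mathrm E$, there is $q$ such that $\varphi_\rho(2^{-\ell})\ge\ell^{-q}$ for all integers $\ell\ge2$.*

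(ii) *If $\rho$ is a distortion measure, it is a convex combination of the mean and the essential supremum.*

*Proof* Let $X$ take the values $N^C+1,1,0$ with positive rational probabilities $p_0,p_1,p_2$. Let $Q_0,Q_1,Q_2$ be their probabilities under the density of Proposition 4.1. Then
$$\rho(X)-2^{-N}\le N^CQ_0+(Q_0+Q_1),\qquad \frac{Q_1}{p_1}\le\Big(1+\frac1N\Big)\frac{Q_2}{p_2}+2^{-N}.\tag{12}$$

For (i), take $p_0=2^{-\ell}$ and $p_1=p_2$, and let $N$ be a large constant multiple of $\ell$. The second inequality gives $Q_1\le1/2+1/N$. Also $Q_0\le\varphi_\rho(2^{-\ell})$ and $\rho(X)\ge\varphi_\rho(1/2)>1/2$. By the first inequality, $(N^C+1)\varphi_\rho(2^{-\ell})$ is bounded away from zero for large $\ell$. Increasing $q$ covers the remaining $\ell$.

For (ii), write $\rho=\mathrm E_h$, fix the probabilities, and let $N\to\infty$. We have $\rho(X)=N^Ch(p_0)+h(p_0+p_1)$, while $Q_0\le h(p_0)$ and $Q_0+Q_1\le h(p_0+p_1)$. By (12), both bounds are attained in the limit, and
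$$\frac{h(p_0+p_1)-h(p_0)}{p_1}\le\frac{1-h(p_0+p_1)}{p_2}.$$
Concavity gives the opposite inequality. Hence $h$ is affine on $(0,1]$. □

## 5 Approximation

We now determine which risk measures have arbitrarily tight tractable substitutes. The parameters of Sect. 3 are no longer in use. Let $\mathrm{sp}(x)=\ln(1+e^x)$, and note that
$$[x]_+\le\mathrm{sp}(x),\qquad \mathrm{sp}(x-y)\le[x]_++e^{-y}.\tag{13}$$

**Lemma 5.1** *Let $(Y,N)$ be an instance with $Y\le K$, where $K$ is a positive even integer. Then $\mathrm E\,\mathrm{sp}(Y)$ can be computed within $2^{-N}$ in time polynomial in $N$ and $K$.*

*Proof* With $v=e^{Y/K}\in(0,e]$, we have
$$\mathrm{sp}(Y)=\ln(1+v^K)=\sum_{l=1}^{K/2}\ln P_l(v),\qquad P_l(v)=v^2-2v\cos\frac{(2l-1)\pi}K+1 .$$
Since $K^{-2}\le P_l(v)\le16$, the series $\ln P_l=\ln16-\sum_{j\ge1}(1-P_l/16)^j/j$ can be truncated after $O(K^2(N+\ln K))$ terms. This leaves a polynomial in $v$ of polynomial degree, with coefficients of at most exponential size. Its expectation is obtained from the values $\mathrm E(v^j)=M_Y(j/K)$. □

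**Theorem 5.1** *Let $\sigma\ne\mathrm E$ be a law-invariant coherent risk measure that is tractable on single, explicitly listed variables. Consider the following statements.*

(a) *There is $q$ such that $\varphi_\sigma(2^{-\ell})\ge\ell^{-q}$ for all integers $\ell\ge2$.*

(b) *For every $\epsilon>0$, some tractable risk measure $\rho$ satisfies $\sigma(X)\le\rho(X)\le(1+\epsilon)\sigma(X)$ for all $X\ge0$.*

(c) *Some tractable risk measure other than the mean is bounded by a constant multiple of $\sigma$ on nonnegative losses.*

(d) *There is $\gamma>0$ such that, for all small $\epsilon$, estimating $\sigma$ within $\epsilon$ with probability $2/3$, for every law on $[0,1]$, requires at least $\exp(\epsilon^{-\gamma})$ independent samples.*

*Then (d) ⇔ (a) ⇒ (b) ⇒ (c). Under (ETH), all four statements are equivalent.*

*Proof* The implication (b) ⇒ (c) is immediate. Under (ETH), (c) ⇒ (a) follows from Corollary 4.1(i).

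*(a) ⇔ (d).* Assume (a), and put $\ell=\lfloor(3\epsilon)^{-1/q}\rfloor$. An estimator with error $\epsilon$ distinguishes the constant $0$ from a Bernoulli$(2^{-\ell})$ variable. This requires at least $2^\ell/3$ samples, which gives (d).

Conversely, the empirical distribution function of $n$ samples has uniform error above $t$ with probability at most $2e^{-2nt^2}$ [27]. Since $|h(a)-h(b)|\le h(|a-b|)$, the empirical estimator with $4^\ell$ samples has error at most $\varphi_\sigma(2^{-\ell})$ with probability above $2/3$. Under (d), either this error is bounded below by a fixed constant or it is at least $(\ell\ln4)^{-1/\gamma}$. This gives (a).

*(a) ⇒ (b).* Take $q$ to be a positive integer. Fix rationals $\theta\in(1/2,1)$ and $\delta\in(0,1)$ with $1/\theta+7\delta\le1+\epsilon$.

*Step 1: smoothing each confidence level.* Put $R_i=(2i)^q$ and
$$\Psi(x)=1+\sum_{i\ge1}2^i\,\mathrm{sp}\big(i(x/R_i-2)\big).$$
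This function is finite, convex and increasing. Suppose that $X\ge0$ and $\sigma(X)\le1$. By (1), $\mathrm C_{4^{-i}}(X)\le R_i$, and hence $\mathrm E[X/R_i-1]_+\le4^{-i}$. By (13),
$$\mathrm E\Psi(X)\le1+\sum_{i\ge1}2^i(i4^{-i}+e^{-i})<6.\tag{14}$$
For $j\ge1$, put $\delta_j=\delta/(j+1)$ and define
$$f_j(x)=\theta^{-j}\delta_j\,\mathrm{sp}(x/\delta_j)+\delta\Psi(x),\qquad \rho_j(X)=\inf_{\mu\in\mathbb R,\,t>0}\Big\{\mu+t\,\mathrm Ef_j\Big(\frac{X-\mu}t\Big)\Big\}.$$
We have $\rho_j\ge\mathrm C_{\theta^j}$ by (13) and the formula $\mathrm C_\alpha(X)=\min_\mu\{\mu+\alpha^{-1}\mathrm E[X-\mu]_+\}$ of [3]. Taking $\mu=\operatorname{ess\,sup}X$ and $t\to0$ gives $\rho_j\le\operatorname{ess\,sup}$. The objective is jointly sublinear in $(X,\mu,t)$ and monotone in $X$, so $\rho_j$ is a risk measure.

For nonzero $X\ge0$, choose $t=\sigma(X)$ and $\mu=\mu_0+j\delta_jt$, where $\mu_0\ge0$ minimizes the formula for $\mathrm C_{\theta^j}(X)$. Using (13), (14) and $e^{-j}\le\theta^j$, we obtain
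$$\rho_j(X)\le\mathrm C_{\theta^j}(X)+7\delta\sigma(X).\tag{15}$$

*Step 2: combining the levels.* Define
$$\rho(X)=\inf\{\sigma(Y):\ Y\in\mathbf L_\infty,\ \mathrm C_{\theta^{j-1}}(Y)\ge\rho_j(X)\text{ for all }j\ge1\}.$$
For feasible $Y$ and $\theta^j\le\alpha\le\theta^{j-1}$,
$$\mathrm C_\alpha(Y)\ge\mathrm C_{\theta^{j-1}}(Y)\ge\mathrm C_{\theta^j}(X)\ge\mathrm C_\alpha(X).$$
Hence $\rho\ge\sigma$. For $X\ge0$, inequality (15) shows that $Y=X/\theta+7\delta\sigma(X)$ is feasible, so $\rho(X)\le(1+\epsilon)\sigma(X)$.

Law invariance, monotonicity, translation invariance and homogeneity are inherited. For subadditivity, couple two feasible variables comonotonically. Their CVaRs then add, and $\sigma$ is subadditive. Thus $\rho$ is a risk measure.

*Step 3: computing $\rho_j$.* After an affine change and a polynomial increase of $N$, assume that $0\le X\le1$ and $\Pr(X=1)\ge2^{-N}$. Let $J=O(N)$ be the first index with $\theta^J\le2^{-N}$. For $j\ge J$, we have $\rho_j(X)=1$.

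Let $j<J$. By convexity, increasing $t$ by $2^{-4N}$ raises the objective by at most $2^{-4N}f_j(0)\le2^{-4N}(2^N+6)$. We may therefore impose $t\ge2^{-4N}$. The objective is at least
$$\max\{\mu,-(1/\theta-1)\mu\}+\delta t\,\mathrm E\Psi((X-\mu)/t).$$
At points where it is at most $2$, both $|\mu|$ and $t$ are bounded by constants. At such points we also have $\Psi((1-\mu)/t)\le2^{5N+1}/\delta$. Since $\Psi(2R_i)\ge2^i\ln2$, this forces $1-\mu\le2R_{6N}t$ for large $N$.

These linear restrictions define a rational polygon. On it, all arguments of $f_j$ are at most $2R_{6N}$, which is polynomial in $N$. The terms of $\Psi$ with $i\ge12N$ are then at most $(2/e)^i$, so the series can be truncated. Lemma 5.1 evaluates the objective to any number of digits, and its Lipschitz constant is at most $2^{\mathrm{poly}}$. The ellipsoid method computes $\rho_j(X)$.

*Step 4: computing $\rho$.* For feasible $Y$, consider the concave function $\alpha\mapsto\alpha\mathrm C_\alpha(Y)$. Take its minimum with $\alpha$, and interpolate linearly at $0,\theta^{J-1},\dots,\theta,1$. The result is the integrated upper quantile function of another feasible variable, whose $\sigma$-value is no larger. That variable takes $J$ ordered values in $[-1/(1-\theta),1]$ with fixed probabilities. By translation invariance,
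$$\rho(X)=\min_Y\Big\{\sigma(Y)+\max_{1\le j\le J}\big(\rho_j(X)-\mathrm C_{\theta^{j-1}}(Y)\big)\Big\},$$
where $Y$ ranges over this $J$-dimensional simplex of variables. On the simplex, each CVaR is linear. The objective is thus convex, $2$-Lipschitz in the maximum norm, and computable by the assumption on $\sigma$. A second use of the ellipsoid method finishes the proof. □

In [1], direct evaluation is compared with sample average approximation. Corollary 4.1 and the equivalence of (a) and (d) show that the two advantages exclude each other. Under (ETH), the mean is the only law-invariant coherent risk measure that is both tractable and estimable on $[0,1]$ from a number of samples polynomial in $1/\epsilon$.

## 6 Concluding Remarks

Under the nonuniform ETH, a law-invariant coherent risk measure is tractable on mixtures of independent sums exactly when its worst-case densities admit efficiently computable Esscher representations. The EVaR is the case of a single exponential. Under the same hypothesis, the risk assigned to rare events decides whether a measure that differs from the mean, and is efficiently computable on explicit distributions, has arbitrarily tight tractable substitutes.

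The results concern running time polynomial in the number of digits. They do not exclude algorithms polynomial in the reciprocal of the error.

Three questions remain open. Our proof uses one additional regime, and we do not know whether tractability on independent sums alone implies the representation. It also uses summands with polynomially many values, so the case of two-point summands is not settled. Finally, the exponents are found using the full description of the input. It would be interesting to know whether access to its moment-generating function alone is enough.

## References

1. Ahmadi-Javid, A.: Entropic value-at-risk: a new coherent risk measure. J. Optim. Theory Appl. **155**, 1105–1123 (2012)
2. Artzner, P., Delbaen, F., Eber, J.-M., Heath, D.: Coherent measures of risk. Math. Finance **9**, 203–228 (1999)
3. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Finance **26**, 1443–1471 (2002)
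4. Nemirovski, A., Shapiro, A.: Convex approximations of chance constrained programs. SIAM J. Optim. **17**, 969–996 (2006)
5. Kleinberg, J., Rabani, Y., Tardos, É.: Allocating bandwidth for bursty connections. SIAM J. Comput. **30**, 191–217 (2000)
6. Taşkesen, B., Shafieezadeh-Abadeh, S., Kuhn, D., Natarajan, K.: Discrete optimal transport with independent marginals is #P-hard. arXiv:2203.01161
7. Baak, W., Goerigk, M., Kasperski, A., Zieliński, P.: An extension of ordered weighted averaging over intervals with application to optimization under risk. arXiv:2410.09786
8. Li, J., Shi, T.: A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071
9. Li, J., Deshpande, A.: Maximizing expected utility for stochastic combinatorial optimization problems. arXiv:1012.3189
10. Drapeau, S., Kupper, M., Papapantoleon, A.: A Fourier approach to the computation of CV@R and optimized certainty equivalents. arXiv:1212.6732
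11. Machina, M.J.: "Expected utility" analysis without the independence axiom. Econometrica **50**, 277–323 (1982)
12. Plaisted, D.A.: New NP-hard and NP-complete polynomial and integer divisibility problems. Theor. Comput. Sci. **31**, 125–138 (1984)
13. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theor. Comput. Sci. **47**, 85–93 (1986)
14. Shpilka, A.: Affine projections of symmetric polynomials. J. Comput. Syst. Sci. **65**, 639–659 (2002)
15. Kumar, M.: On top fan-in vs formal degree for depth-3 arithmetic circuits. arXiv:1804.03303
16. Impagliazzo, R., Kabanets, V., Kolokolova, A., McKenzie, P., Romani, S.: Does looking inside a circuit help? In: Proceedings of MFCS (2017)
17. Kushilevitz, E., Mansour, Y.: Learning decision trees using the Fourier spectrum. SIAM J. Comput. **22**, 1331–1348 (1993)
18. Akavia, A.: Deterministic sparse Fourier approximation via fooling arithmetic progressions. In: Proceedings of COLT (2010)
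19. Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient convex optimization with membership oracles. In: Proceedings of COLT (2018)
20. Chen, C., Mangasarian, O.L.: A class of smoothing functions for nonlinear and mixed complementarity problems. Comput. Optim. Appl. **5**, 97–138 (1996)
21. Kusuoka, S.: On law invariant coherent risk measures. Adv. Math. Econ. **3**, 83–95 (2001)
22. Jouini, E., Schachermayer, W., Touzi, N.: Law invariant risk measures have the Fatou property. Adv. Math. Econ. **9**, 49–71 (2006)
23. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
24. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
25. Mahler, K.: On some inequalities for polynomials in several variables. J. Lond. Math. Soc. **37**, 341–344 (1962)
26. Erdélyi, T.: Inequalities for exponential sums. Sb. Math. **208**, 433–464 (2017)
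27. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**, 1269–1283 (1990)
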